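# Graph Neural Bandits Revisited: A Counterexample and a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural contextual bandits use a network to decide which arm to show to each user. The main theorem of Graph Neural Bandits (GNB; Qi, Ban and He, KDD 2023) asserts regret $\mathcal O(\sqrt{T\log(Tn)})$ for $n$ users and $T$ rounds, with no complexity assumption on the rewards. We show that **this theorem is false as stated**, so it has no proof, simpler or otherwise. Under its hypotheses, every algorithm has expected regret at least $(1-1/a)T$ on some noiseless instance with $a$ arms per round. The asserted rate also fails for linear rewards of norm at most one. We then prove a corrected theorem for a variant of GNB that samples its output layers. It gives a dimension-free $\sqrt{T\log T}$ rate under a margin condition, and a nearly optimal $T^{3/4}$ rate under a norm condition. The proofs are elementary and use no theory of over-parameterized networks.

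## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses among arms described by feature vectors and observes only the reward of its choice. In recommendation, feedback from one user can also be informative about others. Qi, Ban and He [15] designed GNB to use this information. It estimates two weighted user graphs for each arm, runs a graph neural network (GNN) on each graph, and plays the arm with the largest sum of the two outputs.

Their regret bound [15, Theorem 5.2] contains neither a dimension nor a norm of the reward function. Its proof is a long analysis of wide networks, and it is natural to look for a shorter one. However, the hypotheses require all contexts to be distinct and impose no relation between the rewards of distinct contexts. The past may therefore carry no information about the present round, however well a network fits it.

We thus cannot prove the theorem at its stated strength. Our contributions are the following.

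- **[Counterexample]** A short averaging argument refutes the theorem, for GNB and for every other learner. We also identify two faulty steps in the published proof. (**Theorem 5.2**, **Appendix A**)
- **[Limits of a Repair]** Assuming linear rewards does not restore the claim. Its independence of the dimension and its logarithmic dependence on $n$ fail separately. (**Theorem 5.3**)
- **[Corrected Bound]** We keep the graphs and networks of GNB, change the selection of arms, and derive regret bounds from a single supermartingale. (**Section 4**, **Theorem 5.4**)

The corrected bounds contain a complexity parameter and a polynomial factor in $a$. We claim no upper bound for unmodified GNB, and no efficient implementation of the variant.

## 2 Related Works

Neural-UCB [18] has a regret bound involving an effective dimension and a norm of the rewards. EE-Net [4] introduced the second, residual-fitting network that GNB adopts, and its journal version [5] states a bound with an instance-dependent complexity term. The closest critique that we know is by Deb et al. [7], who show that the *upper bounds* for Neural-UCB and neural Thompson sampling can be linear in $T$. We bound the regret itself, for all learners. We know of no earlier refutation or corrected proof of the GNB theorem.

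Our lower bounds use classical methods. Theorem 5.2 is a no-free-lunch argument [17]. Theorem 5.3 combines independent copies of the hard instance of Auer et al. [3], in the manner of [1, 2, 6]. In particular, the $T^{3/4}$ barrier for dimension-free linear bandits is due to Abe, Biermann and Long [1, 2]. We give full proofs in order to verify the hypotheses of [15].

For unit-norm linear rewards, efficient algorithms attain regret $\mathcal O(a^{1/2}T^{3/4})$ [1, 9]. The Banditron [11] attains a $\sqrt{aT}$ rate for classification with a margin. Our sampler is a continuous version of EXP4 [3] with implicit exploration [12, 14], and its logarithmic loss estimate appears in Neu's analysis [14]. Comparison with a shifted Gaussian comes from PAC-Bayesian margin bounds [13] and online Bayesian prediction [10]. PAC-Bayesian methods were applied to bandits in [16]. Our upper bound combines these ideas.

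## 3 GNB: Problem Definition

We use the model of [15]. In round $t\in[T]$, the learner receives a user $u_t\in[n]$ and unit vectors $x_{1,t},\dots,x_{a,t}\in\mathbb R^d$, where $a\ge2$. It selects $i_t\in[a]$ and observes $r_t\in[0,1]$. Given everything that precedes this observation, $r_t$ has mean $\mu_{i_t,t}$, where

$$\mu_{i,t}=h(x_{i,t},u_t,\mathcal G^*_{i,t})$$

and $h$ is unknown.

**[Reward Constraint]** Write $\mu(u,x)$ for the mean reward of arm $x$ for user $u$. The true graph $\mathcal G^*$ of $x$ has edge weights $\exp(-|\mu(u,x)-\mu(u',x)|)$. Let $s_u$ be row $u$ of its adjacency matrix, divided by $n$. The model requires

$$|\mu(u,x)-\mu(u',x)|\le\Psi(s_u,s_{u'})\tag{1}$$

for some unknown function $\Psi$. This compares different users on the same arm, and says nothing about different arms.

**[Learning Objective]** Put $\Delta_{i,t}=\max_j\mu_{j,t}-\mu_{i,t}$. The pseudo-regret is

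$$R(T)=\sum_{t=1}^T\Delta_{i_t,t}.$$

In [15], regret is defined with an expectation and then bounded with high probability. Our lower bounds use only the mean and the range of $R(T)$. They therefore also hold for its expectation, and for its conditional expectation given the initialization or any other information.

**[Notation]** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. An *instance* specifies the users, contexts and reward distributions before play begins. A *learner* is any randomized rule for choosing arms from its observations.

## 4 GNB-S: Proposed Framework

**[Arm Features]** Both GNNs of GNB have width $m$ and end in a linear layer. For arm $x_{i,t}$, take the row belonging to $u_t$ in the last hidden layer of each GNN, and concatenate the two rows into $z_{i,t}\in\mathbb R^{2m}$. Define

$$\pi_t(\theta)=\arg\max_{i\in[a]}\langle\theta,z_{i,t}\rangle,$$

with ties going to the smallest index. GNB plays $\pi_t(\theta)$, where $\theta$ consists of its two trained output layers.

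**[Sampled Output Layers]** The variant GNB-S draws $\theta$ at random instead. It starts from $P=N(0,I)$, which is GNB's initialization up to a scale that does not affect $\pi_t$. After each round, it lowers the weight of the parameters that would have selected the played arm, according to the observed loss.

> **Algorithm 1 (GNB-S).**
> **Input:** $\eta\in(0,1/2]$. **Initialization:** $q_1\equiv1$.
>
> For $t=1,\dots,T$:
>
> 1. Receive the user and the arms. Build the user graphs and compute $z_{1,t},\dots,z_{a,t}$.
> 2. Draw $\theta_t$ from $q_t\,dP$, play $i_t=\pi_t(\theta_t)$, and set $y_t=1-r_t$.
> 3. With $p_{i,t}=\int\mathbf 1\{\pi_t(\theta)=i\}\,q_t\,dP$, set
> $$q_{t+1}(\theta)=\frac{q_t(\theta)}{Z_t\,\big(1+\eta y_t\mathbf 1\{\pi_t(\theta)=i_t\}/p_{i_t,t}\big)},\tag{2}$$
> where $Z_t$ makes $\int q_{t+1}\,dP=1$.
> 4. Train the user networks and GNNs as in GNB, or by any other rule.

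The analysis uses only that the features are known before $\theta_t$ is drawn. It applies equally to any other features in any finite dimension, including $z_{i,t}=x_{i,t}$.

## 5 Theoretical Analysis

Beyond Section 3, the analysis in [15] assumes the following about the data.

**Assumption 5.1 (Balanced Users and Separated Arms).** *Each user is served $T/n$ times. Any two of the $aT$ contexts are at distance at least $\rho$, where $0<\rho\le\mathcal O(1/L)$ and $L$ is the network depth.*

Let $\xi_L=c_\xi^L$ for a constant $c_\xi>0$. Suppose that $n\ge\widetilde\Omega(\mathrm{Poly}(L))$, that $m\ge\Omega(\mathrm{Poly}(T,L,a,1/\rho)\,\xi_L\log(1/\delta))$, and that the step sizes and iteration counts are set as prescribed in [15]. Then [15, Theorem 5.2] asserts that, with probability at least $1-\delta$, GNB satisfies

$$R(T)\le\mathcal O(L\xi_L)\sqrt{2T\log(Tna/\delta)}+\mathcal O(L)\sqrt T+\mathcal O(\xi_L)+\mathcal O(1).\tag{3}$$

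The next two theorems are proved in Appendices A and B. In both, $n$ divides $T$. Their instances satisfy Assumption 5.1 with separation at least $1/(aT)$, and satisfy (1) with $\Psi(s,s')=2\|s-s'\|_1$.

**Theorem 5.2 (Counterexample).** *For every learner and every $d\ge2$, there is a noiseless instance with identical users on which*

$$\mathbb E R(T)\ge(1-1/a)T.$$

*On this instance, any number $\beta$ with $\Pr(R(T)\le\beta)\ge1-\delta$, where $\delta\in(0,1)$, satisfies $\beta\ge(1-1/a-\delta)T$. Consequently, (3) is false.*

**Theorem 5.3 (Linear Rewards).** *For every learner, the following instances exist.*

1. *For each $S\ge1$, an instance in sufficiently high dimension with identical users, $\mu_{i,t}=\langle\theta,x_{i,t}\rangle$ and $\|\theta\|\le S$, on which*
$$\mathbb E R(T)\ge\tfrac1{24}\min\{T,\ S^{1/2}a^{1/4}T^{3/4}\}.$$
2. *An instance in dimension $a+3$ with $\mu_{i,t}=\langle\theta_{u_t},x_{i,t}\rangle$ and all $\|\theta_u\|\le1$, on which*
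$$\mathbb E R(T)\ge\tfrac1{24}\min\{T,\ \sqrt{anT}\}.$$

*In each case, a regret bound that holds with probability at least $7/8$ is at least half the displayed quantity.*

A valid upper bound must therefore account for the complexity of the rewards. Fix $S\ge1$. Given a run of GNB-S, call $\theta^*$ *admissible* if, for some $B>0$,

$$\max_{i,t}\|z_{i,t}\|\le B\qquad\text{and}\qquad\|\theta^*\|\le S/B.$$

Say that $\theta^*$ *separates* round $t$ if some optimal arm $i^*$ satisfies $\langle\theta^*,z_{i^*,t}-z_{i,t}\rangle\ge1$ for every suboptimal arm $i$. Let $K(\theta^*)$ be the number of rounds that it does not separate, and let

$$\mathcal E(\theta^*)=\sum_{t=1}^T\max_i|\mu_{i,t}-\langle\theta^*,z_{i,t}\rangle|.$$

The following theorem is proved in Appendix C.

**Theorem 5.4 (Corrected Regret Bound).** *Let $\delta\in(0,1)$, and run Algorithm 1 with*

$$\eta=\min\Big\{\tfrac12,\ \sqrt{\tfrac{D+\log(1/\delta)}{2aT}}\Big\}.$$

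1. *If $D=8S^2\log(aT)$, then with probability at least $1-\delta$, every admissible $\theta^*$ satisfies*
$$R(T)\le8S\sqrt{aT\log(aT/\delta)}+K(\theta^*)+1.$$
2. *If $D=\frac S2\sqrt{T\log(a)/a}$, then with probability at least $1-\delta$, every admissible $\theta^*$ satisfies*
$$R(T)\le4S^{1/2}(a\log a)^{1/4}T^{3/4}+\sqrt{8aT\log(1/\delta)}+2\mathcal E(\theta^*).$$

**Remark 5.5 (Hidden Constants and Separation).** Letting the constants in (3) grow with $T$ does not give a useful statement. For $a=2$ and $\delta=1/4$, the right side would have to be at least $T/4$, while $R(T)\le T$ always holds. Stronger separation does not help either. The proof of Theorem 5.2 works for any distinct contexts, including orthonormal ones.

**Remark 5.6 (What Is Recovered).** When $K(\theta^*)=0$, part 1 of Theorem 5.4 has the form of (3), with $S\sqrt a$ in place of $L\xi_L$. It needs no condition on width, depth or training, no i.i.d. arms, and no Assumption 5.1. It does need features that admit a good $\theta^*$ of small norm. By Theorem 5.2, no method of learning features can guarantee this on all instances.

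**Remark 5.7 (Optimality).** Take $z_{i,t}=x_{i,t}$, linear rewards of norm at most $S$, and a fixed $\delta\le1/8$. Part 2 of Theorem 5.4, together with $R(T)\le T$, matches part 1 of Theorem 5.3 up to a factor $\mathcal O((\log a)^{1/4})$.

**Remark 5.8 (Number of Users).** For linear users, take the multi-task features $z_{i,t}=(x_{i,t},\,e_{u_t}\otimes x_{i,t})$ of [8], where $e_u$ is a standard basis vector. For any $\bar\theta$, the vector $\theta^*=(\bar\theta,(\theta_u-\bar\theta)_u)$ has $\mathcal E(\theta^*)=0$. It is admissible once $S^2\ge2\|\bar\theta\|^2+2\sum_u\|\theta_u-\bar\theta\|^2$. The bound is thus free of $n$ when the users' total disagreement is bounded. Part 2 of Theorem 5.3 shows that unrelated users force a polynomial dependence on $n$.

## 6 Conclusion

The regret theorem of GNB fails because separated contexts allow a network to fit past rewards without making future rewards predictable. A bound of similar form holds once the output layers are sampled and the margin of the features enters the statement. These findings concern the theorem of [15], and do not bear on its experiments.

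## A Proof of Theorem 5.2

### A.1 The Counterexample

Serve the users cyclically. Take the contexts to be $aT$ equally spaced points on a unit circle, so that their separation is $2\sin(\pi/(aT))\ge4/(aT)$. For $J\in[a]^T$, give every user the noiseless rewards

$$h_J(x_{i,t},\cdot,\cdot)=\mathbf 1\{i=J_t\}.$$

This is well defined because the contexts are distinct. All true edge weights equal $1$, and both sides of (1) vanish.

Draw $J$ uniformly. The choice $i_t$ depends only on the learner's randomness and on $J_1,\dots,J_{t-1}$, so $\Pr(i_t=J_t)=1/a$. The expected regret, averaged over $J$, is therefore $(1-1/a)T$. Some fixed $J$ attains at least this average. If $R(T)\le\beta$ with probability at least $1-\delta$ on that instance, then $0\le R(T)\le T$ gives

$$(1-1/a)T\le\mathbb E R(T)\le\beta+\delta T.$$

To contradict (3), fix $L$, $\delta$ and $a>1/(1-\delta)$. Let $T=n^2$ and $\rho=1/(aT)$. Choose the width and the training parameters as [15] prescribes, with $m$ polynomial in $T$. None of these choices depends on $J$. For large $n$ all the hypotheses hold, even if the condition on $n$ hides powers of $\log m$. The right side of (3) is $\mathcal O(\sqrt{T\log T})$, but it must be at least $(1-1/a-\delta)T$. This is impossible for large $T$. ∎

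### A.2 Where the Published Proof Fails

The counterexample does not depend on the following two observations.

**[Prediction Error]** Lemma F.2 of [15] bounds the sum of the expected errors $|\hat y_t-r_t|$ by $\widetilde{\mathcal O}(\sqrt T)$, where $\hat y_t$ is the score computed before $r_t$ is seen. The model allows the rewards to be independent fair coins. Since $\frac12|c|+\frac12|c-1|\ge\frac12$ for every real $c$, the sum is then at least $T/2$.

**[Unplayed Arms]** The passage from played arms to optimal arms uses Lemma F.15 of [15]. It asserts that networks trained on two different data sets have outputs that differ by $o(1)$ as $m\to\infty$. Its argument applies to any unit test vector. Now train on a single context, once with label $0$ and once with label $1$. The convergence lemmas (E.6 and F.8) promise squared loss at most a small $\xi$ in each case. The two outputs at that context then differ by at least $1-2\sqrt\xi$, so these arguments cannot both be correct.

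## B Proof of Theorem 5.3

Both parts follow from one lemma, proved by the method of [3].

**Lemma B.1.** *Let $0<\varepsilon\le1/4$. Fix the users and contexts, and partition $[T]$ into $N$ blocks, not necessarily intervals, each of size at most $a/(32\varepsilon^2)$. For $J\in[a]^N$, let arm $i$ in block $b$ pay independent Bernoulli rewards of mean $\frac12+\varepsilon\mathbf 1\{i=J_b\}$. For every learner, some $J$ gives $\mathbb E R(T)\ge\varepsilon T/4$.*

**Proof.** Draw $J$ uniformly. Fix a block $b$ of size $\tau$, and condition on the other coordinates of $J$. Let $\mathbb P_j$ be the law of the whole interaction when $J_b=j$. Let $\mathbb P_0$ be its law when all means in block $b$ equal $1/2$. Let $V_j\in[0,\tau]$ count the plays of arm $j$ in this block. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0V_j\le4\varepsilon^2\,\mathbb E_0V_j.$$

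Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, yields $\mathbb E_jV_j\le\mathbb E_0V_j+\tau\varepsilon\sqrt{2\mathbb E_0V_j}$. Since $\sum_jV_j=\tau$, concavity of the square root gives

$$\frac1a\sum_j\mathbb E_jV_j\le\frac\tau a+\tau\varepsilon\sqrt{\frac{2\tau}a}\le\frac{3\tau}4.$$

Every play of an arm other than $J_b$ costs $\varepsilon$, so the block contributes at least $\varepsilon\tau/4$ on average. Sum over the blocks and choose a $J$ that attains at least the average. ∎

In both constructions below, users are served cyclically and the vectors denoted by $e$ or $e'$, with or without subscripts, are orthonormal.

**[Part 1]** Put $\varepsilon=\frac16\min\{1,(S^2a/T)^{1/4}\}$. Use consecutive blocks of length $\lfloor a/(32\varepsilon^2)\rfloor\ge a/(64\varepsilon^2)$, the last possibly shorter. Then $N\le1+64\varepsilon^2T/a$. For $t$ in block $b$, set

$$x_{i,t}=\frac{e+e_{b,i}+e'_{i,t}}{\sqrt3},\qquad\theta=\sqrt3\Big(\frac e2+\varepsilon\sum_{b'}e_{b',J_{b'}}\Big).$$

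The contexts are unit vectors at distance at least $\sqrt{2/3}$, and the means are those of Lemma B.1. Moreover,

$$\|\theta\|^2=\tfrac34+3N\varepsilon^2\le\tfrac34+\tfrac1{12}+\tfrac4{27}S^2\le S^2.$$

The users are identical, so (1) holds. Lemma B.1 gives the bound.

**[Part 2]** Put $\varepsilon=\frac16\min\{1,\sqrt{an/T}\}$. Let the rounds of each user form a block, whose size is $T/n\le a/(32\varepsilon^2)$. Take equally spaced unit vectors $c_1,\dots,c_T$ in a plane orthogonal to $e,e_1,\dots,e_a$, and set

$$x_{i,t}=\frac{e+e_i+c_t}{\sqrt3},\qquad\theta_u=\sqrt3\Big(\frac e2+\varepsilon e_{J_u}\Big).$$

The contexts are unit vectors in $\mathbb R^{a+3}$ at distance at least $1/(aT)$, and $\|\theta_u\|^2\le5/6$.

On any arm, the users' means lie in $\{\frac12,\frac12+\varepsilon\}$. If the means of $u$ and $u'$ differ, then every coordinate of $s_u-s_{u'}$ has absolute value $(1-\exp(-\varepsilon))/n\ge\varepsilon/(2n)$. Hence (1) holds, and Lemma B.1 gives the bound.

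**[High Probability]** In both parts, $0\le R(T)\le\varepsilon T$. If $\Pr(R(T)\le\beta)\ge7/8$, then $\varepsilon T/4\le\beta+\varepsilon T/8$, so $\beta\ge\varepsilon T/8$. ∎

## C Proof of Theorem 5.4

For a completed run and a vector $w$, define

$$A(w)=\sum_{t=1}^T\mathbb E_g\,\Delta_{\pi_t(w+g),t}.$$

Here $\mathbb E_g$ integrates over $g\sim N(0,I)$ with the run held fixed. We first bound $R(T)-A(w)$, and then bound $A(w)$.

### C.1 Bounding the Sampling Error

**Lemma C.1.** *With probability at least $1-\delta$, simultaneously for all $w$,*

$$R(T)\le A(w)+\frac{\|w\|^2+\log(1/\delta)}\eta+2a\eta T.$$

**Proof.** Fix $\theta$ and $t$. Write $j=\pi_t(\theta)$, $p_i=p_{i,t}$ and $\ell_i=1-\mu_{i,t}\in[0,1]$. Integrating (2) gives

$$Z_t=1-\frac{p_{i_t}\eta y_t}{p_{i_t}+\eta y_t}=1-\eta y_t+\frac{\eta^2y_t^2}{p_{i_t}+\eta y_t}.$$

Thus $Z_t\le1$ and $Z_t\le1-\eta y_t+\eta^2/p_{i_t}$. Using both bounds in (2),

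$$\frac{q_t(\theta)}{q_{t+1}(\theta)}\le1-\eta y_t+\frac{\eta^2+\eta y_t\mathbf 1\{i_t=j\}}{p_{i_t}}.$$

Let $\mathbb E_t$ condition on everything before the draw of $\theta_t$. Arm $i$ is played with probability $p_i$, and $y_t$ then has mean $\ell_i$. Therefore

$$\begin{aligned}
\mathbb E_t\Big[\frac{q_t(\theta)}{q_{t+1}(\theta)}e^{\eta(\ell_{i_t}-\ell_j)}\Big]
&\le\sum_{i:\,p_i>0}\big(p_i(1-\eta\ell_i)+\eta^2+\eta\ell_i\mathbf 1\{i=j\}\big)e^{\eta(\ell_i-\ell_j)}\\
&\le e^{-\eta\ell_j}+a\eta^2e^\eta+\eta\ell_j\\
&\le1+\eta^2/2+a\eta^2e^\eta\ \le\ e^{2a\eta^2}.
\end{aligned}$$

The second line uses $(1-x)e^x\le1$. The third uses $e^{-x}+x\le1+x^2/2$ for $x\ge0$, and then $\eta\le1/2$ and $a\ge2$.

Put $G(\theta)=\sum_t(\mu_{\pi_t(\theta),t}-\mu_{i_t,t})$. Apply the last display successively over the rounds. The density ratios telescope, and we obtain

$$\mathbb E\big[e^{\eta G(\theta)}/q_{T+1}(\theta)\big]\le e^{2a\eta^2T}.$$

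Integrate over $P$, exchange the two integrals, and apply Markov's inequality. With probability at least $1-\delta$,

$$\Big(\int e^{\eta G/2}\,dP\Big)^2\le\int\frac{e^{\eta G}}{q_{T+1}}\,dP\le\frac{e^{2a\eta^2T}}\delta,$$

where the first inequality is Cauchy–Schwarz with $\int q_{T+1}\,dP=1$. This event does not involve $w$. For every $w$, the substitution $\theta=w+g$ and Jensen's inequality give

$$\int e^{\eta G/2}\,dP=\mathbb E_g\,e^{\eta G(w+g)/2-\langle w,g\rangle-\|w\|^2/2}\ge e^{(\eta\,\mathbb E_gG(w+g)-\|w\|^2)/2}.$$

Since $\mathbb E_gG(w+g)=R(T)-A(w)$, taking logarithms proves the lemma. ∎

With $\eta$ as in Theorem 5.4, on the event of Lemma C.1 we have

$$R(T)\le A(w)+\sqrt{8aT\,(D+\log(1/\delta))}\qquad\text{whenever }\|w\|^2\le D.\tag{4}$$

If $\eta<1/2$, this follows by substitution. If $\eta=1/2$, the square root is at least $2aT$, so (4) is trivial.

### C.2 Bounding the Comparator Error

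We use two standard facts about centered Gaussian variables $Y_1,\dots,Y_a$ of variance at most $v^2$, which need not be independent. For $\lambda>0$,

$$\Pr(Y_i\ge\lambda)\le e^{-\lambda^2/(2v^2)},\qquad\mathbb E\max_iY_i\le v\sqrt{2\log a}.$$

Let $\theta^*$ be admissible, with associated $B$. Set $\lambda=B\sqrt D/S$ and $w=\lambda\theta^*$, so that $\|w\|^2\le D$. This choice may depend on the run, because (4) holds for all such $w$ at once. If $j=\pi_t(w+g)$, then for every arm $i^*$ the definition of $\pi_t$ gives

$$\lambda\langle\theta^*,z_{i^*,t}-z_{j,t}\rangle\le\langle g,z_{j,t}-z_{i^*,t}\rangle.\tag{5}$$

**[Part 1]** Suppose that $\theta^*$ separates round $t$, with optimal arm $i^*$. By (5), a suboptimal arm $i$ can be selected only if $\langle g,z_{i,t}-z_{i^*,t}\rangle\ge\lambda$. This Gaussian has variance at most $4B^2$, so the event has probability at most $e^{-\lambda^2/(8B^2)}=1/(aT)$.

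The separated rounds thus contribute at most $1$ to $A(w)$ in total, and every other round contributes at most $1$. Hence $A(w)\le K(\theta^*)+1$. Since $D+\log(1/\delta)\le8S^2\log(aT/\delta)$, part 1 follows from (4).

**[Part 2]** Let $i^*$ be an optimal arm in round $t$. By (5),

$$\Delta_{j,t}\le2\max_i|\mu_{i,t}-\langle\theta^*,z_{i,t}\rangle|+\frac{\max_i\langle g,z_{i,t}\rangle-\langle g,z_{i^*,t}\rangle}\lambda.$$

The last term has mean at most $B\sqrt{2\log a}/\lambda=S\sqrt{2\log(a)/D}$. Summing over $t$ and applying (4),

$$R(T)\le2\mathcal E(\theta^*)+ST\sqrt{\frac{2\log a}D}+\sqrt{8aTD}+\sqrt{8aT\log(1/\delta)}.$$

For $D=\frac S2\sqrt{T\log(a)/a}$, each of the two middle terms equals $2S^{1/2}(a\log a)^{1/4}T^{3/4}$. This proves part 2. ∎
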